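# Precision-Recall Estimation with One Annotator of Unknown Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the precision curve of a ranked list can be recovered when each item is judged at most once, by an annotator with unknown false-positive and false-negative rates, and no trusted labels exist. For arbitrary lists it cannot. We show that weak monotonicity, an assumption introduced to justify interpolation, can also reveal both error rates. Suppose that precision on a list of $N$ items stays away from 0 and 1 and does not increase between ranks at least $m$ apart. Then vanishing error is attainable if and only if $m=o(\ln^3N)$. For $\ln^2N\ln\ln N\le m\ll\epsilon^{4/3}\ln^3N$, a $(1+\epsilon)$-approximation takes $\exp(\Theta(m/(\epsilon^{4/3}\ln^2N)))$ annotations, so much longer lists need fewer annotations. Our algorithm, BLINDSTRAT, is non-adaptive. The matching lower bound covers adaptive algorithms, even when the two error rates are known to be equal.

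## 1 INTRODUCTION

Large machine-generated datasets are usually evaluated by ranking their items and having a sample annotated. What this measures is how often the annotator approves. Turning approval into precision requires knowing how often the annotator is wrong.

Suppose, for instance, that an automatic judge approves 80% of a list of paraphrases. The judge may be perfect and the precision 0.8. The judge may also err on one item in eight, with precision 0.9. Asking again does not help if the judge repeats its answers.

Sabharwal and Sedghi (2017) and Sabharwal and Xue (2018) approximate an entire precision curve from few annotations, assuming *weak monotonicity*: beyond an initial segment, precision does not increase between ranks at least $m$ apart. The latter paper's ADASTRAT allows annotations to be flipped with probability $\eta$, but its guaranteed approximation factor then exceeds $1+\eta$ for every budget. Known error rates can be corrected for (Rogan and Gladen, 1978). With unknown rates, the example suggests that some such loss is unavoidable.

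We show that it can be avoided. Weak monotonicity caps the number of true positives in *every* block of $m$ consecutive items, and annotation errors do not respect that cap. The cap exceeds the typical count by an amount proportional to the local drop in precision. A long list has many scales over which to spread a total drop of at most 1, so at most scales the cap is nearly tight.

Our main tool (Theorem 1) says that, under a nearly tight cap, single annotations reveal how often two independent annotations *would* both be positive. BLINDSTRAT uses this to estimate both error rates, and then the curve, from

$$\exp\left(O\left(\frac{m}{\epsilon^{4/3}\ln^2N}\right)\right)$$

annotations (Theorem 2). The exponent is optimal up to a constant factor, jointly in $m$, $N$ and $\epsilon$ (Theorem 3). This yields the threshold $m\asymp\ln^3N$, and the optimal error $(m/\ln^3N)^{3/4}$ when every item is annotated (Corollary 1).

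The results are asymptotic, with large constants, and we report no experiments. Section 5 shows that below the threshold weak monotonicity is a demanding assumption.

### 1.1 RELATED WORK

Our setting is that of Sabharwal and Xue (2018), with two unknown error rates and no repeated or exact labels. They do not estimate the noise, and their lower bound concerns calls to a precision oracle.

Without trusted labels, error rates are usually identified by redundancy (Dawid and Skene, 1979). Three noisy labels per item are necessary and sufficient in the general model of Liu et al. (2023). Two suffice given two groups with different prevalences (Hui and Walter, 1980; Hanada and Futami, 2026). Our comparison of strata borrows this idea, although we have no second label and no guaranteed constant gap in prevalence. A single pass cannot in general separate a judge from the data (Zhu, 2026). Single-label methods therefore add assumptions, such as irreducibility (Scott et al., 2013) or shared labels among nearest neighbors (Zhu et al., 2021). Ours uses only the ranking.

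Support or smoothness restrictions are known to identify the scale of additive noise (Butucea and Matias, 2005; Schwarz and Van Bellegem, 2010; Kneip et al., 2015). This is the closest precedent for our use of a cap. Here the noise has two parameters and depends on the signal, and hard instances must obey caps on all overlapping windows.

We take the use of complex analysis and linear programming duality from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), where the channel is known. Lovett and Zhang (2017) allow an unknown channel for populations with small support. Our lower bound also extrapolates from added noise back to none, an idea familiar from Cook and Stefanski (1994).

## 2 PRELIMINARIES

A ranked list has fixed labels $v_1,\dots,v_N\in\{0,1\}$. For an interval $I$, write $v(I)=\sum_{i\in I}v_i$. The **precision function** is $p(r)=v([1,r])/r$. Recall at rank $r$ is $rp(r)/(Np(N))$, so approximating $p$ also approximates recall.

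Let $L=\ln N$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $N$ is sufficiently large.

### 2.1 THE ANNOTATOR

Each item has one annotation $\tilde v_i$. It equals 1 with probability $\alpha$ if $v_i=0$ and with probability $\beta$ if $v_i=1$, independently across items. The pair $(\alpha,\beta)\in[0,\frac14]\times[\frac34,1]$ is unknown.

The average annotation of $k$ distinct random items among the top $r$ is an unbiased estimate $\hat y(r)$ of

$$y(r)=\alpha+(\beta-\alpha)p(r),$$

with variance at most $1/k$.

### 2.2 WEAK MONOTONICITY

**Definition 1** (Sabharwal and Sedghi, 2017). *The function $p$ is $(\tilde r,m)$-weak monotone if $p(r+\ell)\le p(r)$ whenever $r\ge\tilde r$, $\ell\ge m$ and $r+\ell\le N$. Equivalently, for these $r$ and $\ell$,*

$$v((r,r+\ell])\le\ell\,p(r).\tag{1}$$

Call a list *admissible* if it is $(\tilde r,m)$-weak monotone and $0.1\le p(r)\le0.9$ for all $r\ge\tilde r$. We assume throughout that

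$$L^6\le\tilde r\le\sqrt N,\qquad L^{-1/2}\le\epsilon\le\epsilon_0,$$

where $\epsilon_0$ is a small absolute constant.

An algorithm knows $N,\tilde r,m,\epsilon$. It *succeeds* if its output $\tilde p(r)$ is within a factor $1+\epsilon$ of $p(r)$ for every $r\in[\tilde r,N]$. Let $n^*$ be the least budget of annotations allowing success with probability at least $2/3$ for every admissible list and every annotator. Set $n^*=\infty$ if all $N$ annotations do not suffice. Increasing $m$ admits more lists, so $n^*$ is nondecreasing in $m$. The governing quantity will be

$$\Gamma=\frac{m}{\epsilon^{4/3}L^2}.$$

## 3 CHARACTERIZING ANNOTATORS CONSISTENT WITH THE DATA

Let $m\le L^3$, and split the list into consecutive *cells* of $m$ items. Let $r_0$ be the least multiple of $m(m+1)$ that is at least $\sqrt N$. Put $r_j=2^jr_0$ and $J=\lfloor\log_2(N/r_0)\rfloor\in[L/2,L]$.

For $0\le j<J$, *stratum* $j$ is $(r_j,r_{j+1}]$. Write $p_j=p(r_j)$. The fraction of positives in stratum $j$ is $q_j=2p_{j+1}-p_j$, and we define its *headroom* as

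$$h_j=p_j-q_j=2(p_j-p_{j+1}).$$

**Lemma 1.** *Under weak monotonicity, every cell in stratum $j$ has at most $(q_j+h_j)m$ positives. For admissible lists, $h_j\ge1/(20m)$.*

*Proof.* Tile the stratum by blocks of length $k\in\{m,m+1\}$. By (1), a block $(r,r+k]$ has at most $kp(r)\le kp_j$ positives. This gives the first claim, and also $q_j\le\lfloor kp_j\rfloor/k$. Since $p_j\in[0.1,0.9]$, one of $mp_j$ and $(m+1)p_j$ has fractional part at least $0.1$. Hence $h_j\ge0.1/(m+1)$. ∎

The headrooms sum to at most 2, so a typical one is $O(1/L)$. We next describe the ways in which the annotations of a stratum could have arisen.

**Definition 2.** *An* explanation with headroom $h$ *is a triple $(\pi,\alpha,\beta)$ with $0\le\alpha\le\beta\le1$, where $\pi$ is a distribution on $\{0,\dots,m\}$ with some mean $qm$ and no mass above $(q+h)m$. Its* output law *is the law of $Y=\mathrm{Bin}(X,\beta)+\mathrm{Bin}(m-X,\alpha)$, where $X\sim\pi$ and the binomials are independent given $X$. Its* moments *are $M_k=(1-q)\alpha^k+q\beta^k$.*

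By Lemma 1, the true count of a random cell in stratum $j$, together with the true rates, gives an explanation with headroom $h_j$. The moment $M_2$ is the probability that two independent annotations of a random item would both be positive. We cannot observe it, but it is nearly determined.

**Theorem 1.** *Let $m\ge C$, $8\ln m\le d\le cm$, $h\ge1/(20m)$ and $\tau=\sqrt{d/m}$. If two explanations with headroom $h$ have output laws within $e^{-d}$ in $\ell_1$, then $|M_1-M_1'|\le e^{-d}$ and*

$$|M_2-M_2'|\le C\left(h+\frac{h}{d\tau}+\left(\frac h\tau\right)^{3/2}\right).$$

The proof (Appendix A.1) factors $\mathbb E(1+w)^Y$ into a part determined by the moments and a remainder. The cap controls the remainder throughout the right half-plane. Close output laws make the two generating functions nearly equal on a short imaginary segment. Analyticity carries this agreement to real points at which different moments would be visible.

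## 4 THE BLINDSTRAT ALGORITHM

BLINDSTRAT estimates each stratum's headroom and its histogram of annotated cell counts. It then looks for one pair of rates that explains all the histograms. Let $d=C_0^2\Gamma$ for a large absolute constant $C_0$, and let $\zeta=\epsilon/100$.

**Algorithm 1: BLINDSTRAT**

1. For each $j\le J$, compute $\hat y(r_j)$ from $m^5$ items. For $j<J$, set $\hat h_j=5(\hat y(r_j)-\hat y(r_{j+1}))$.
2. In each stratum, draw $\lceil e^{3d}\rceil$ cells uniformly with replacement and annotate them fully. Let $\hat P_j$ be the empirical law of their annotated counts.
3. Search a grid of mesh $e^{-d}/(8m)$ in $[0,\frac14]\times[\frac34,1]$. Accept any $(\hat\alpha,\hat\beta)$ such that, for every $j$, some explanation $(\pi_j,\hat\alpha,\hat\beta)$ with headroom $\hat h_j$ has output law within $e^{-d}/2$ of $\hat P_j$ in $\ell_1$.
4. At each rank $s_i=\lceil\tilde r(1+\zeta)^i\rceil\le N$, $i\ge0$, compute $\hat y(s_i)$ from $\lceil L^3\rceil$ items. For $s_i\le r<s_{i+1}$, output $\tilde p(r)=(\hat y(s_i)-\hat\alpha)/(\hat\beta-\hat\alpha)$.

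All items can be chosen before any annotation is seen. Once the top of the support of $\pi_j$ is fixed, the test in Step 3 is a linear program.

**Theorem 2.** *If $m\ge L^2\ln L$ and $\Gamma\le cL$, then* BLINDSTRAT *succeeds with probability $1-o(1)$, using at most $e^{C\Gamma}$ annotations.*

Each stratum supplies one approximate equation for the two rates. The difficulty is that the densities $q_j$ may be nearly equal, which makes these equations nearly identical. In that case, however, the headrooms are especially small, so the equations are especially accurate. The power $3/2$ in Theorem 1 is large enough for the second effect to compensate for the first. Appendix A.2 gives the details.

### 4.1 ASYMPTOTIC LOWER BOUND

Could adaptive choices, or the positions of annotations within a cell, improve the exponent? They can change it by at most a constant factor.

**Theorem 3.** *If $m\ge L^2\ln L$, then $n^*\ge e^{c\Gamma}$. This holds even if the annotator is known to be symmetric, that is, $\alpha=1-\beta$.*

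The idea is to move some noise from the annotator into the list. Done directly, this leaves the annotations unchanged but creates occasional windows that violate (1). Discarding those cells would give an exponent proportional only to $1/\epsilon$. We obtain $\epsilon^{-4/3}$ by reweighting the remaining cells so that the omission is much harder to detect.

Let $K_s$ be the kernel on $\{0,1\}^m$ that flips each bit independently with probability $s$. Call a word $x$ *$(q,A)$-light* if $x(I)\le q|I|+A$ for every interval $I$.

**Lemma 2.** *Let $m\ge C$, $0<\gamma\le c$, $0<A\le\gamma^2m$ and $B=A^2/m\ge10^{-6}\ln m$. Put $d=\lfloor10^{-4}B\gamma^{-4/3}\rfloor$. Given $q\in[\frac34,1]$, let $q^{(0)}=q$ and $q^{(1)}=\gamma+(1-2\gamma)q$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ such that:*

- *$\mu_b$ is supported on $(q^{(b)},A)$-light words and has mean count at least $q^{(b)}m-A$;*
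- *$\|\mu_0K_\gamma K_{1/5}-\mu_1K_{1/5}\|_1\le e^{-d/2}$.*

Appendix A.3 proves the lemma, and Appendix A.4 assembles such cells into admissible lists.

### 4.2 THE THRESHOLD

**Corollary 1.**

*(a) For fixed $\epsilon$ and $m\le L^2\ln L$, we have $n^*\le(\ln N)^{C\epsilon^{-4/3}}$.*

*(b) If $L^{5/2}\le m\le cL^3$ and all items may be annotated, the smallest attainable $\epsilon$ is $\Theta((m/L^3)^{3/4})$.*

*(c) As $N\to\infty$, some sequence $\epsilon\to0$ is attainable if and only if $m=o(\ln^3N)$.*

*Proof.* For (a), apply Theorem 2 with $\lceil L^2\ln L\rceil$ in place of $m$. For (b), Theorem 2 applies when $\Gamma\le cL$. When $\Gamma\ge CL$, Theorem 3 gives $n^*>N$, hence $n^*=\infty$. Part (c) follows from (b) and monotonicity in $m$. ∎

## 5 HOW STRONG IS THE ASSUMPTION?

Weak monotonicity is usually presented as mild. Below the threshold, it requires labels to be more evenly spread than independent draws would be.

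**Proposition 1.** *Let the labels be independent, with arbitrary means in $[0.1,0.9]$. If $m\le L^3/3000$, the list is $(\tilde r,m)$-weak monotone with probability $o(1)$.*

The proof (Appendix A.5) is a maximal-window argument in the style of Erdős and Rényi (1970). The proposition helps explain the threshold: when the list cannot contain much independent noise, any such noise must come from the annotator. It also means that a decreasing trend in precision does not justify using BLINDSTRAT. Our guarantee relies on (1) holding for the actual labels.

## 6 CONCLUSION

On admissible lists, one annotator of unknown reliability suffices for consistent precision estimation exactly when $m=o(\ln^3N)$. In the range of Theorem 2, the optimal number of annotations is $e^{\Theta(\Gamma)}$. We leave open the tight cost for $m<\ln^2N\ln\ln N$, and the case of error rates that vary with rank.

## A APPENDIX: PROOFS

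### A.1 Proof of Theorem 1

We use the two-constants theorem (Ransford, 1995). Let $f$ be analytic near a closed half-disc, with $|f|\le b_1$ on a boundary arc and $|f|\le b_2$ throughout. Then $|f(t)|\le b_1^\omega b_2^{1-\omega}$ at each interior point $t$, where $\omega$ is the harmonic measure of the arc from $t$.

Put $A=hm$ and $\delta_k=M_k'-M_k$. Since $M_1=\mathbb EY/m$, we have $|\delta_1|\le e^{-d}\le1/m$.

**Factorization.** For $\operatorname{Re}w>-1$, write $\mathbb E(1+w)^Y=e^{\ell(w)}G(w)$, where

$$\ell(w)=m(1-q)\ln(1+\alpha w)+mq\ln(1+\beta w),$$

$$G(w)=\mathbb E\,e^{(X-qm)z(w)},\qquad z(w)=\int_\alpha^\beta\frac{w}{1+\theta w}\,d\theta.$$

For $\operatorname{Re}w\ge0$ we have $\operatorname{Re}z\ge0$ and $|z|\le|w|$. The cap gives $X-qm\le A$, and therefore $\mathbb E|X-qm|\le2A$. Using $|e^u-1|\le|u|e^{\max(0,\operatorname{Re}u)}$ and Jensen's inequality,

$$|G(w)-1|\le2A|w|e^{A|w|}\quad(\operatorname{Re}w\ge0),\qquad1\le G(t)\le e^{At}\quad(t\ge0).\tag{2}$$

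Primes will mark the second explanation, never derivatives. Let $D=\ell'-\ell$ and $H=G-e^DG'$. For real $|y|\le\tau$ we have $|e^{\ell(iy)}|\ge1$, so

$$|H(iy)|\le e^{-d}(1+\tau^2)^{m/2}\le e^{-d/2}.\tag{3}$$

**The size of $D$.** We have $D(w)=m\sum_{k\ge1}(-1)^{k-1}\delta_kw^k/k$ for $|w|<1$. Define

$$Q(\sigma)=m\max_{1\le k\le3}|\delta_k|\sigma^k.$$

The sequence $\delta_k$ has $\delta_0=0$ and satisfies the order-four linear recurrence with characteristic roots $\alpha,\beta,\alpha',\beta'\in[0,1]$. The recurrence coefficients have absolute sum at most 15, so $|\delta_k|\le15^k\max_{i\le3}|\delta_i|$.

For $\sigma\le1/60$ and $|w|\le2\sigma$, the terms with $k\ge4$ therefore total at most $C\sigma Q(\sigma)$. All norms on cubic polynomials are equivalent. Hence there is an absolute $c_1\le1/60$ such that, for $\sigma\le c_1$,

$$\max_{|w|\le2\sigma}|D(w)|\le CQ(\sigma),\qquad\max_{\sigma/2\le t\le\sigma}|D(t)|\ge c_1Q(\sigma).\tag{4}$$

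**Propagation.** Fix a small absolute $\kappa\le c_1$. If $h>\kappa^2\tau$, the theorem is trivial because $|\delta_2|\le1$. Otherwise put

$$\rho=\kappa\min\{1,\ d\tau,\ \sqrt{\tau^3/h}\}.$$

The hypotheses on $m$ and $d$ give $\rho\ge\tau>1/m$. It suffices to prove $Q(\rho)\le2A\rho/c_1$, since then $|\delta_2|\le2h/(c_1\rho)$.

Suppose this fails. At $\sigma=1/m$ we have $Q(\sigma)/\sigma\le1<2A/c_1$. By continuity, some $\sigma\in(1/m,\rho)$ has $Q(\sigma)=2a/c_1$, where $a=A\sigma\ge1/(20m)$. Consider the half-disc $|w|\le2\sigma$, $\operatorname{Re}w\ge0$.

- By (2) and (4), $|H|\le Cae^{Ca}$ throughout it.
- By (3) and $e^{d/4}\ge20m$, we have $|H(iy)|\le ae^{-d/4}$ for $|y|\le\min(\tau,\sigma)$.
- By (4), some $t\in[\sigma/2,\sigma]$ has $|D(t)|\ge2a$. Since $G(t),G'(t)\in[1,e^a]$, it follows that $|H(t)|\ge1-e^{-a}\ge ae^{-a}$.

With $R=2\sigma$, the Poisson kernel of the half-disc from $t$ to $iy$ is

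$$\frac1\pi\left(\frac{t}{t^2+y^2}-\frac{R^2t}{R^4+t^2y^2}\right).$$

This is at least $1/(8\pi\sigma)$ for $|y|\le\sigma$. The segment above thus has harmonic measure $\omega\ge\min(\tau,\sigma)/(4\pi\sigma)\ge\tau/(4\pi\rho)$.

The two-constants theorem applied to $H/a$ gives $-a\le-\omega d/4+C+Ca$. Consequently $d\tau/\rho\le C(1+A\rho)$, with $C$ independent of $\kappa$. The definition of $\rho$ gives $1+A\rho\le(\kappa+\kappa^2)d\tau/\rho$, a contradiction for small $\kappa$. ∎

### A.2 Proof of Theorem 2

The constant $c$ in the theorem is chosen after $C_0$. We then have

$$m\le L^3,\qquad8\ln m\le d\le L/20,\qquad L\tau=C_0\epsilon^{-2/3},\qquad d\ge(L\tau)^2\ln L,$$

where $\tau=\sqrt{d/m}=o(1)$. The algorithm uses at most $e^{4d}$ annotations.

**Sampling.** By Chebyshev's inequality, with probability $1-o(1)$ all estimates in Step 1 have error at most $m^{-2}$, and all those in Step 4 have error at most $\zeta$. Now $y(r_j)-y(r_{j+1})\in[h_j/4,h_j/2]$ and $h_j\ge1/(20m)$. Hence $h_j\le\hat h_j\le3h_j$.

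Let $k=\lceil e^{3d}\rceil$. Step 2 draws some cell twice with probability at most $Lk^2m/\sqrt N=o(1)$. Outside this event, its observations can be coupled to equal independent draws from the true output laws $P_j$. For such draws, $\mathbb E\|\hat P_j-P_j\|_1^2\le(m+1)/k$. So, with probability $1-o(1)$, every $\hat P_j$ is within $e^{-d}/4$ of $P_j$. Assume all these events hold.

Rounding the true rates to the grid moves each output law by at most $e^{-d}/4$. Step 3 therefore accepts some pair. For any accepted pair, Theorem 1 applies in each stratum, with headroom $3h_j$, to the true and fitted explanations.

**One equation per stratum.** Let $\Delta=\max(|\hat\alpha-\alpha|,|\hat\beta-\beta|)$, and define

$$g(q)=(1-q)(\alpha-\hat\alpha)(\alpha-\hat\beta)+q(\beta-\hat\alpha)(\beta-\hat\beta).$$

This function is affine, and $\max(|g(0)|,|g(1)|)\ge\Delta/2$. If $q^*$ minimizes $|g|$ on $[0,1]$, it follows that $|g(q)|\ge\Delta|q-q^*|/2$ on $[0,1]$.

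In terms of the true moments, $g(q_j)=M_2-(\hat\alpha+\hat\beta)M_1+\hat\alpha\hat\beta$. The same expression in the fitted moments is zero. Since $e^{-d}\le h_j$, Theorem 1 gives

$$\Delta\,|q_j-q^*|\le C\left(h_j+\frac{h_j}{d\tau}+\left(\frac{h_j}{\tau}\right)^{3/2}\right).\tag{5}$$

**Choosing a stratum.** Put $U_j=|q_j-q^*|+h_j$. The intervals $[p_{j+1},p_j]$ have disjoint interiors and lengths $h_j/2$. Every $u$ in the $j$-th interval satisfies $\max(|u-q^*|,1/(20m))\le U_j$. Thus

$$\sum_j\frac{h_j}{U_j^{2/3}}\le2\int_0^1\frac{du}{|u-q^*|^{2/3}}\le12,\qquad\sum_j\frac{h_j}{U_j}\le4+4\ln(20m).$$

There are at least $L/2$ strata. By Markov's inequality, one of them has both $h_j\le CU_j^{2/3}/L$ and $h_j\le CU_j(\ln L)/L$. The latter implies $|q_j-q^*|\ge U_j/2$. For this stratum, (5) yields

$$\Delta\le C\left(\frac{\ln L}{L}+\frac{\ln L}{dL\tau}+(L\tau)^{-3/2}\right)\le C\left(\frac{\ln L}{L}+C_0^{-3/2}\epsilon\right)\le\zeta,$$

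provided $C_0$ is large enough.

**The curve.** Since $\hat\beta-\hat\alpha\ge1/2$, we get $|\tilde p(s_i)-p(s_i)|\le4\zeta$. For $s_i\le r<s_{i+1}$, we also have $|p(r)-p(s_i)|\le(r-s_i)/r\le\zeta$. The total error is at most $5\zeta\le\epsilon p(r)/2$, which gives the factor $1+\epsilon$. ∎

### A.3 Proof of Lemma 2

Kernels act on measures from the right and on functions from the left. Set

$$\Lambda=e^{B/(32\gamma)},\qquad s_0=4A/m,\qquad s_1=e^{-3}\sqrt{d/m}.$$

For small $\gamma$, the hypotheses give $\Lambda\ge2m^7$, $10\ln m\le d\le A/5<m$, and $s_0/s_1=4e^3\sqrt{B/d}\le1/4$.

**Step 1: Extrapolation.** Let $f=K_{1/5}g$, where $g:\{0,1\}^m\to[-1,1]$. Fix a word $v$. The polynomial $\Phi(s)=(K_sf)(v)$ is the expectation of $g$ after flipping the bits of $v$ at rate $(1+3s)/5$. Applying Cauchy–Schwarz to the likelihood ratio against rate $1/5$ gives, for complex $s$,

$$|\Phi(s)|\le(1+9|s|^2/4)^{m/2}.$$

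This is at most $e^{2d}$ for $|s|\le\sqrt{d/m}$. By Cauchy's estimates, the degree-$d$ Taylor polynomial of $\Phi$ at 0 approximates it within $e^{-d}$ on $[0,s_1]$.

Let $S$ consist of the $d+1$ extremal points of the Chebyshev polynomial $T_d$, rescaled to $[s_0,s_1]$. The Lagrange weights for extrapolating from $S$ to 0 alternate in sign. Their absolute sum is therefore

$$T_d\left(\frac{s_1+s_0}{s_1-s_0}\right)\le e^{3d\sqrt{s_0/s_1}}\le e^{27d^{3/4}B^{1/4}}\le\Lambda.$$

Applying these weights to the Taylor polynomial, we obtain the pointwise bound

$$|f|\le\Lambda\Big(\sum_{s\in S}K_s|f|+e^{-d}\Big).\tag{6}$$

**Step 2: Tilting.** For an interval $I$, let $E_I$ be the set of pairs of words $(x,v)$ with

$$v(I)>\gamma|I|+(1-2\gamma)x(I)+A/2.$$

Let $E=\bigcup_IE_I$. With $t=A/(4\gamma m)\le1$, define the probability kernel $K^I(x,v)\propto K_\gamma(x,v)e^{tv(I)}$.

Under $K_\gamma$, each output bit has variance at most $\gamma$. Its centered moment generating function at $t$ is thus at most $e^{\gamma t^2}$, by $e^u\le1+u+u^2$ for $|u|\le1$. Hence

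$$K_\gamma(x,v)\mathbf 1_{E_I}\le e^{-tA/2+\gamma mt^2}K^I(x,v)=\Lambda^{-2}K^I(x,v).\tag{7}$$

Under $K^I$ the output bits remain independent. The probability that bit $i$ equals 1 increases by some $a_i(x_i)\in[0,2\gamma t]=[0,A/(2m)]$.

For $s\in S$, define a kernel $W_{I,s}$, called a *move*, that independently sets bit $i$ to 1 with probability

$$s+(1-2s)x_i+\frac{1-2s}{1-2\gamma}\,a_i(x_i).$$

The last term lies in $[0,s/4]$, so this is a probability. Comparing the means of individual bits shows that

$$K^IK_s=W_{I,s}K_\gamma.\tag{8}$$

**Step 3: A base distribution.** Let $x^\circ_i=\lfloor iq\rfloor-\lfloor(i-1)q\rfloor$, so that $x^\circ(I)$ is within 1 of $q|I|$ for all $I$. Start from $x^\circ$ and apply $k\ge0$ independent uniformly random moves, where $k$ has probability $(1-1/m)m^{-k}$. Call the resulting law $\mu$. There are at most $m^3$ moves, so

$$\mu(x^\circ)\ge1-1/m,\qquad\mu W_{I,s}\le m^4\mu.\tag{9}$$

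We claim that $x\sim\mu$ is $(q,A/2)$-light except with probability $5m^2e^{-d}$. Condition on the sequence of moves. By induction the bits are independent, with means $\sigma+(1-2\sigma)x_i^\circ+e_i$, where $0\le\sigma\le1/2$ and $0\le e_i\le\sigma/4$. A further move replaces $\sigma$ by $s+(1-2s)\sigma$.

Thus zeros of $x^\circ$ flip with probability at most $5\sigma/4$, and ones flip with probability at least $3\sigma/4$. If $x^\circ$ has $n_0$ zeros and $n_1$ ones in $I$, then $n_1\ge3n_0-4$ because $q\ge3/4$. So

$$\mathbb E\,(3/2)^{x(I)-x^\circ(I)}\le\exp(5\sigma n_0/8-\sigma n_1/4)\le e.$$

Markov's inequality gives $\Pr[x(I)>q|I|+A/2]\le5e^{-A/5}\le5e^{-d}$. A union bound over $I$ proves the claim.

**Step 4: Reweighting.** Let $P(x,v)=\mu(x)K_\gamma(x,v)$. Below, $\mathbb E$ is expectation under $P$, and $f=f(v)$ is as in Step 1. By (6)–(9),

$$\begin{aligned}\mathbb E|f|\mathbf 1_E&\le\Lambda^{-2}\sum_I\mu K^I|f|\\&\le\Lambda^{-1}\Big(\sum_{I,s}\mu W_{I,s}K_\gamma|f|+m^2e^{-d}\Big)\\&\le\Lambda^{-1}\big(m^7\,\mathbb E|f|+m^2e^{-d}\big)\le\tfrac12\mathbb E|f|+\tfrac12e^{-d}.\end{aligned}$$

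Thus $\mathbb E|f|\mathbf 1_E-\mathbb E|f|\mathbf 1_{E^c}\le e^{-d}$. Let $\phi$ range over functions of $(x,v)$ with values in $[-1,1]$. The minimax theorem for bilinear games gives

$$\min_\phi\max_g\mathbb E\big[f(\mathbf 1_E-\phi\mathbf 1_{E^c})\big]=\max_g\big(\mathbb Ef\mathbf 1_E-\mathbb E|f|\mathbf 1_{E^c}\big)\le e^{-d}.$$

For a minimizing $\phi$, put $P'=(1+\phi)\mathbf 1_{E^c}P$. Then $0\le P'\le2P$, and the $v$-marginal $\nu$ of $P'$ satisfies

$$\|\nu K_{1/5}-\mu K_\gamma K_{1/5}\|_1\le e^{-d}.$$

In particular, the mass of $P'$ is within $e^{-d}$ of 1.

Restrict both $\mu$ and $P'$ to $(q,A/2)$-light $x$, and normalize. Let $\mu_0$ be the first result and $\mu_1$ the $v$-marginal of the second. By Step 3, the distance above becomes at most $Cm^2e^{-d}\le e^{-d/2}$. Since $P'$ vanishes on $E$, every word in the support of $\mu_1$ is $(q^{(1)},A)$-light.

Finally, $\mu_0(x^\circ)\ge1-1/m$, so $\mu_0$ has mean count at least $qm-2$. The mean counts of $\mu_1$ and $\mu_0K_\gamma$ differ by at most $\frac53me^{-d/2}\le1$. So $\mu_1$ has mean count at least $q^{(1)}m-3\ge q^{(1)}m-A$. ∎

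### A.4 Proof of Theorem 3

First suppose $m\le L^3$. Take $\gamma=8\epsilon$ and $A=m/(200L)$. These satisfy the hypotheses of Lemma 2, with $d=\Theta(\Gamma)$.

Under hypothesis $b\in\{0,1\}$, draw the cells independently. Cell $i$ is drawn from the distribution $\mu_b$ for $q=\frac78-\frac{\ln i}{8L}$, and the last cell is truncated if necessary. The annotator is symmetric, with error rate $(1+3\gamma)/5\le1/4$ when $b=0$ and $1/5$ when $b=1$.

**The lists are admissible.** Fix $b$. Let $u_i$ be the value of $q^{(b)}$ for cell $i$. Then $u_i=u_1-\lambda\ln i\in[\frac12,\frac78]$, with $\lambda\ge1/(16L)$. Let $\bar u_k$ be the average of $u_1,\dots,u_k$. By Stirling's formula, for large $k$,

$$\bar u_k-u_k\ge\lambda/2\ge6A/m.$$

For $r\ge\tilde r$, put $k=\lfloor r/m\rfloor\ge L^3/2$. Lightness gives $p(km)\le\bar u_k+A/m$. Hoeffding's inequality and the bound on mean counts give $p(km)\ge\bar u_k-2A/m$, except with probability $\exp(-2k(A/m)^2)$. These probabilities sum to $o(1)$ over $k\ge L^3/2$. Also $|p(r)-p(km)|\le1/k\le A/m$. So, with probability $1-o(1)$,

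$$|p(r)-\bar u_k|\le3A/m\qquad\text{for all }r\ge\tilde r.\tag{10}$$

This implies $p(r)\in[0.1,0.9]$ and $p(r)\ge u_k+3A/m$. A window $(r,r+\ell]$ with $\ell\ge m$ meets at most $3\ell/m$ cells, all of index greater than $k$. By lightness it contains at most $\ell(u_k+3A/m)\le\ell p(r)$ positives. This is (1).

**The hypotheses are hard to distinguish.** At $r=N$, the two values of $\bar u_k$ differ by at least $\gamma/2=4\epsilon$. By (10), a successful output $\tilde p(N)$ is within $\epsilon+3A/m<2\epsilon$ of the correct one. An algorithm with success probability $2/3$ therefore identifies $b$ with probability at least $2/3-o(1)$.

By Lemma 2, the annotations under the two hypotheses can be coupled, independently across cells, so that each cell differs with probability at most $e^{-d/2}$. Run the algorithm on both with the same internal randomness, revealing a whole cell whenever it is touched. Given the past, each newly touched cell differs with probability at most $e^{-d/2}$. With budget $n$, the two outputs thus differ with probability at most $ne^{-d/2}$. Hence $n\ge e^{d/2}/4\ge e^{c\Gamma}$.

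If $m>L^3$, apply this bound with $\lfloor L^3\rfloor$ in place of $m$. For small $\epsilon_0$ it exceeds $N$, so $n^*=\infty$. ∎

### A.5 Proof of Proposition 1

By monotonicity in $m$, we may take $m=\lfloor L^3/3000\rfloor$. The expected headrooms telescope to at most 2, so some fixed stratum $j$ has $\mathbb Eh_j\le4/L$. With probability $1-o(1)$ we have $p_j\le\mathbb Ep_j+1/L$. In that case, by Lemma 1, weak monotonicity requires every cell in the stratum to have at most $m\,\mathbb Eq_j+5m/L$ positives.

Counts lie in $[0,m]$, so at least a $1/(m+1)$ fraction of these cells have expected count at least $m\,\mathbb Eq_j-1$. Take one such cell and raise the mean of each of its labels by $7/L$. By Chebyshev's inequality, the modified cell exceeds the bound with probability at least $1/2$. By Cauchy–Schwarz applied to the likelihood ratio, the original cell does so with probability at least

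$$\frac14\left(1+\frac{49}{0.09L^2}\right)^{-m}\ge\frac14N^{-1/5}.$$

There are at least $\sqrt N/(m(m+1))$ such cells, and they are independent. With probability $1-o(1)$, one of them exceeds the bound. ∎
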